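\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,bm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\newcommand{\Bb}{\bm{b}}
\newcommand{\Bx}{\bm{x}}
\newcommand{\By}{\bm{y}}

\begin{document}

\title{A short proof of the Markov basis theorem for the two-state toric
homogeneous Markov chain model without initial parameters}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a short, self-contained proof of the theorem of Hara and Takemura which
describes a Markov basis of degree three for the two-state toric homogeneous
Markov chain model without initial parameters. The proof spreads the changes of
state evenly over the paths of a table and then redistributes the remaining
transitions. It covers all fibers and all lengths $T\ge 3$ at once, and it does
not use the known Markov basis for the model with initial parameters.
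\end{abstract}

\section{Introduction}

Fix $T\ge 3$ and let $\omega=s_1\dots s_T$ be a path on the states $\{1,2\}$.
The toric homogeneous Markov chain (THMC) model without initial parameters
\cite[Section 1.4]{PS} is
\begin{equation}\label{eq:model}
\Pr(\omega)\propto\beta_{s_1s_2}\cdots\beta_{s_{T-1}s_T},
\end{equation}
and the THMC model with initial parameters is
\begin{equation}\label{eq:model0}
\Pr(\omega)\propto\gamma_{s_1}\beta_{s_1s_2}\cdots\beta_{s_{T-1}s_T}.
\end{equation}
Conditional tests of such models can be carried out once a Markov basis is
known \cite{DS}. Takemura and Hara \cite{TH} found one for \eqref{eq:model0},
and Hara and Takemura \cite{HT} showed that two more classes of moves give one
for \eqref{eq:model}.

The proof in \cite{HT}, the only earlier one known to us, makes the initial
frequencies of two tables equal and then appeals to the theorem of \cite{TH}.
That theorem is in turn proved by induction on $T$ and a case analysis of sign
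patterns. Moreover, \cite{HT} treats fibers with a vanishing transition count
separately and checks $T=3$ by computer.

In this paper we do not track the initial frequencies. We count how often each
path changes its state. A discrete intermediate value argument evens out these
numbers, and after that they are determined by the fiber. What is left is to
distribute the transitions $1\to1$ and $2\to2$ among the paths. This needs no
induction on $T$, no computer check and no result of \cite{HT} or \cite{TH}.

All the moves are taken from \cite{HT,TH}. The closest precedent for our plan is
the work of Nor\'en \cite{N} on the three-state model without self-loops, which
improved the degree bound of \cite{HMTY}. He evens out the numbers of triangles
in the paths and later exchanges two-cycles. Lemma \ref{lem:one} below is an easy
case of a theorem on words conjectured by Ukkonen and proved by Pevzner \cite{P}.
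Descent on a sum of squares is a standard device, and our last step is a distance
reduction in the sense of \cite{TA}.

Section 2 fixes the notation and recalls the moves of \cite{TH}. The theorem is
stated in Section 3, proved in Section 4 and illustrated in Section 5. Section 6
contains two remarks, one of which recovers the theorem of \cite{TH}.

\section{Preliminaries}

\subsection{Notation and terminology}

Let $b_{ij}(\omega)$ be the number of transitions $ij$ in $\omega$. We call these
four numbers the \emph{counts} of $\omega$. A \emph{table} $\Bx$ is a finite
multiset of paths, and $x(\omega)$ is the frequency of $\omega$ in it. The
sufficient statistic $\Bb=(b_{ij})$ of \eqref{eq:model} is the sum of the counts
of the paths of $\Bx$. The tables with a given $\Bb$ form a \emph{fiber}, and
each of them has $n=\sum_{i,j}b_{ij}/(T-1)$ paths.

A \emph{move} $W\leftrightarrow W'$ is given by two multisets of paths with the
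same sufficient statistic. It acts on a table by replacing a copy of $W$ by $W'$,
or conversely. Its \emph{degree} is the number of paths replaced. A finite set of
moves is a \emph{Markov basis} if any two tables in a fiber are connected by a
sequence of these moves.

We call the transitions $12$, $21$ \emph{jumps} and the transitions $11$, $22$
\emph{loops}. The \emph{shape} of $\omega$ is
\[
(p,q)=(b_{12}(\omega),b_{21}(\omega)),
\]
and $k=p+q$ is its number of jumps. Since the two kinds of jumps alternate,
\begin{equation}\label{eq:alt}
|p-q|\le 1 .
\end{equation}
Write $i^a$ for the letter $i$ repeated $a$ times. The paths with $k=0$ are the
\emph{flat paths} $1^T$ and $2^T$. Those with $k=1$ are the
\emph{single-step paths}
\[
\sigma_a=1^a2^{T-a},\qquad \tau_a=2^a1^{T-a},\qquad 1\le a\le T-1 .
\]
A path with $p=q>0$ ends where it starts and is called a \emph{non-flat cycle}.

\subsection{Some classes of moves}

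Below $A,B,C,D$ are words, possibly empty, and $|A|$ is the length of $A$. The
following four classes come from \cite{TH}.
\begin{enumerate}
\item[(i)] \emph{Type I degree one moves}:
$A\,iB\,iC\,iD\leftrightarrow A\,iC\,iB\,iD$.

\item[(ii)] \emph{Crossing path swappings}: two paths which \emph{meet}, that is,
are in the same state at some time, exchange their tails,
\[
\{AiB,\ CiD\}\leftrightarrow\{AiD,\ CiB\},\qquad |A|=|C| .
\]

\item[(iii)] \emph{2 by 2 swaps}: transitions $11,22$ at one time are reconnected
as $12,21$, and the opposite is done at another time. We need only the case of
two paths and consecutive times,
\[
\{A112B,\ C221D\}\leftrightarrow\{A122B,\ C211D\},\qquad |A|=|C| .
\]

\item[(iv)] The following moves, the second being the time reversal of the first:
\begin{align*}
\{A112B,\ C122D\}&\leftrightarrow\{A122B,\ C112D\},\\
\{A211B,\ C221D\}&\leftrightarrow\{A221B,\ C211D\}.
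\end{align*}
\end{enumerate}
Only the first line of (iv) is displayed in \cite{HT}, but the second has to be
understood there as well. Indeed $\{2111,2221\}$ and $\{2211,2211\}$ make up a
whole fiber, and no other move of \cite{HT} connects them.

\section{Main result}

Two further classes were introduced in \cite{HT}.
\begin{enumerate}
\item[(v)] \emph{Type II degree one moves}, which change the initial state of a
non-flat cycle: $iAjBi\leftrightarrow jBiAj$, where $i\ne j$.

\item[(vi)] \emph{Degree 3 sliding moves}:
\[
\{1^T,\sigma_a,\sigma_c\}\leftrightarrow\{2^T,\sigma_{a'},\sigma_{c'}\},
\qquad a'+c'=a+c+T-1,
\]
and their time reversals.
\end{enumerate}

\begin{theorem}[Hara and Takemura {\cite[Theorem 1]{HT}}]\label{thm:main}
For every $T\ge3$ the moves (i)--(vi) form a Markov basis for the model
\eqref{eq:model}. For $T=3$ the moves (iv) can be omitted.
\end{theorem}

The second assertion follows from the first, because for $T=3$ the two sides of
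each move in (iv) are the same multiset.

\section{Proof of the main theorem}

In this section ``connected'' refers to the moves (i)--(vi). The first two lemmas
deal with loops and the next two with jumps.

\begin{lemma}\label{lem:one}
Two paths with the same counts are connected.
\end{lemma}

\begin{proof}
A flat path is determined by its counts, so let the paths be non-flat, of shape
$(p,q)$. If $p\ne q$, the sign of $p-q$ determines the initial state. If $p=q$,
a move (v) changes it. Hence we may assume that the initial states agree.

The move (i) with $C$ empty, $A\,iB\,ii\,D\to A\,ii\,B\,iD$, can carry a loop
from any later run of $i$'s to the first such run. So each path is connected to
one in which all runs after the first two have length one. The latter path is
determined by the initial state and the counts.
\end{proof}

A \emph{trade} replaces two paths by paths of the same respective shapes, the
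first with one loop $11$ fewer and one loop $22$ more, and the second with the
opposite change.

\begin{lemma}\label{lem:trade}
If $\omega$ and $\omega'$ are non-flat, $b_{11}(\omega)>0$ and
$b_{22}(\omega')>0$, then a trade between them can be carried out by moves.
\end{lemma}

\begin{proof}
Suppose that both paths contain the jump $12$. By Lemma \ref{lem:one} we can
bring a loop next to this jump, so that $\omega$ contains $112$ and $\omega'$
contains $122$. Then (iv) is a trade. If both contain $21$, use $211$ and $221$
in the same way.

Otherwise the two paths are $\sigma_a$ and $\tau_c$ in some order, and the trade
lowers both indices by one or raises both by one. So it is enough to connect
$\{\sigma_a,\tau_c\}$ with $\{\sigma_{a+1},\tau_{c+1}\}$ for $1\le a,c\le T-2$.
For $a=c$ this is a move (iii). For $a<c$, swapping tails at time $a+1$ gives
\begin{equation}\label{eq:cross}
\{\sigma_a,\tau_c\}\leftrightarrow\{1^a2^{c-a}1^{T-c},\ 2^T\}.
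\end{equation}
The counts of the paths on the right depend only on $c-a$, so Lemma
\ref{lem:one} connects the two pairs. For $a>c$ interchange the states.
\end{proof}

Call a table \emph{balanced} if, for any two of its paths with shapes $(p,q)$,
$(p',q')$ and with $k$, $k'$ jumps,
\begin{equation}\label{eq:bal}
k\ge k'+2\quad\Longrightarrow\quad (p,q)=(p'+1,q'+1)\ \text{ and }\ p\ne q .
\end{equation}

\begin{lemma}\label{lem:balance}
Every table is connected to a balanced table.
\end{lemma}

\begin{proof}
Among the tables connected to the given one, choose one which minimizes the sum
of $k^2$ over its paths. Let $\omega,\omega'$ be two of its paths with
$k\ge k'+2$. Let $d(t)$ be the number of jumps in the first $t$ letters of
$\omega$ minus the same number for $\omega'$. It goes from $0$ to $k-k'$ in steps
of size at most one, so it takes every integer value in between. If the paths
meet at time $t$, swapping their tails gives paths with $k-d(t)$ and $k'+d(t)$
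jumps. By minimality, they do not meet at any time with $0<d(t)<k-k'$.

Paths with different initial states meet whenever $d(t)$ is odd, in particular
when $d(t)=1$. Hence $\omega$ and $\omega'$ have the same initial state. They
then meet when $d(t)=2$, so $k-k'=2$ and $(p,q)=(p'+1,q'+1)$. Finally, if $p=q$,
a move (v) would change the initial state of $\omega$ without changing the sum,
and we have just excluded different initial states. Thus \eqref{eq:bal} holds.
\end{proof}

\begin{lemma}\label{lem:shapes}
Two balanced tables in a fiber have the same multiset of shapes.
\end{lemma}

\begin{proof}
In a balanced table the values of $p$ differ by at most one. Indeed, if
$p\ge p'+2$, then $q\ge p-1\ge p'+1\ge q'$ by \eqref{eq:alt}, so $k\ge k'+2$ and
\eqref{eq:bal} fails. The same holds for $q$. Hence all shapes lie in
\[
\{P,P+1\}\times\{Q,Q+1\},\qquad
P=\lfloor b_{12}/n\rfloor,\quad Q=\lfloor b_{21}/n\rfloor .
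\]
Exactly $b_{12}-nP$ paths have $p=P+1$, and exactly $b_{21}-nQ$ have $q=Q+1$.
So the frequencies of the four shapes form a $2\times2$ array whose margins are
fixed by $\Bb$.

If the arrays of the two tables differ, one is larger in both off-diagonal cells
and the other in both diagonal cells. The first table then contains the shapes
$(P+1,Q)$ and $(P,Q+1)$, which forces $P=Q$ by \eqref{eq:alt}. The second
contains $(P+1,P+1)$ and $(P,P)$, contrary to \eqref{eq:bal}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Let $\Bx$ and $\By$ lie in one fiber. By Lemmas \ref{lem:balance} and
\ref{lem:shapes} we may assume that they are balanced and have the same shapes.
In particular they have equally many flat paths.

We first match the flat paths. Suppose that, say, $x(1^T)>y(1^T)$, so that
$x(2^T)<y(2^T)$. Since $\Bx$ contains a flat path, \eqref{eq:bal} shows that all
its non-flat paths are single-step paths. Together they carry
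\[
b_{22}-(T-1)\,x(2^T)\ \ge\ (T-1)\bigl(y(2^T)-x(2^T)\bigr)\ \ge\ T-1
\]
loops $22$. Each has $T-2$ loops in all, so there are at least two of them. Fix
two. As long as these carry fewer than $T-1$ loops $22$, a third single-step path
has a loop $22$, and one of the two has a loop $11$ because $2(T-2)\ge T-1$. By
repeated trades we may therefore assume that the two carry at least $T-1$ loops
$22$.

Note that $b_{22}(\sigma_a)=T-1-a$ and $b_{22}(\tau_c)=c-1$. If the two paths are
$\sigma_a,\sigma_c$, then $a+c\le T-1$ and we apply the sliding move
\[
\{1^T,\sigma_a,\sigma_c\}\to\{2^T,\sigma_{a+c},\sigma_{T-1}\}.
\]
If they are $\tau_a,\tau_c$, we reverse time. If they are $\sigma_a,\tau_c$, then
$a<c$, and \eqref{eq:cross}, (v) and (ii) give in turn
\begin{align*}
\{1^T,\sigma_a,\tau_c\}
&\to\{1^T,\ 1^a2^{c-a}1^{T-c},\ 2^T\}\\
&\to\{1^T,\ 2^{c-a}1^{T-1-c+a}2,\ 2^T\}
\to\{\sigma_{T-1},\ \tau_{c-a},\ 2^T\}.
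\end{align*}
In every case the shapes are preserved and one $1^T$ has become $2^T$. After
repeating this, $\Bx$ and $\By$ have the same flat paths.

Now list the non-flat paths of $\Bx$ as $\omega_1,\omega_2,\dots$ and those of
$\By$ as $\omega'_1,\omega'_2,\dots$, with $\omega_l$ and $\omega'_l$ of the same
shape. The numbers
\[
\delta_l=b_{11}(\omega_l)-b_{11}(\omega'_l)=b_{22}(\omega'_l)-b_{22}(\omega_l)
\]
sum to zero. Unless they all vanish, $\delta_l>0>\delta_m$ for some $l,m$. Then
$\omega_l$ has a loop $11$, $\omega_m$ has a loop $22$, and a trade between them
lowers the sum of the absolute values of the $\delta$'s by two. When all
$\delta_l$ vanish, $\omega_l$ and $\omega'_l$ have the same counts for every $l$,
and Lemma \ref{lem:one} connects $\Bx$ to $\By$.
\end{proof}

\section{A numerical example}

Take $T=4$ and $(b_{11},b_{12},b_{21},b_{22})=(3,2,1,6)$. The following sequence
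joins two tables of this fiber.
\[
\begin{array}{cll}
   &\{1111,\ 1212,\ 2222,\ 2222\}&\\
\to&\{1111,\ 1222,\ 2212,\ 2222\}&\text{by (ii)}\\
\to&\{1111,\ 1222,\ 1221,\ 2222\}&\text{by (v)}\\
\to&\{1111,\ 1222,\ 1222,\ 2221\}&\text{by (ii)}\\
\to&\{2222,\ 1122,\ 1112,\ 2221\}&\text{by (vi)}\\
\to&\{2222,\ 1122,\ 1122,\ 2211\}&\text{by (iii)}
\end{array}
\]
The first three moves balance the table, lowering the sum of $k^2$ from $9$ to
$3$. The fourth matches the flat paths, and the last is a trade.

\section{Concluding remarks}

It is observed in \cite{HT} that a move of degree three is unavoidable for $T=3$.
This is so for every $T\ge3$. The fiber of $\{1^T,\sigma_1,\sigma_1\}$ also
contains $\{2^T,\sigma_2,\sigma_{T-1}\}$, whereas each of the pairs
$\{1^T,\sigma_1\}$ and $\{\sigma_1,\sigma_1\}$ is alone in its fiber.

The same method shows that (i)--(iv) form a Markov basis for \eqref{eq:model0},
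which is Theorem 1 of \cite{TH}. Here a fiber also fixes the initial frequencies.
Lemma \ref{lem:one} uses only (i) for paths with a common initial state, so
trades need only (i)--(iv), and they keep the initial state of each path. Without
(v), the proof of Lemma \ref{lem:balance} still reaches a table in which
$|k-k'|\le1$ for paths with different initial states and $|k-k'|\le2$ otherwise.
Put $e=k+s_1-1$. Then $e$ varies by at most two over the table, and $s_1<s'_1$
implies $e\le e'$. So the paths can be ordered in such a way that the three
sequences
\[
s_1,\qquad q=\lfloor e/2\rfloor,\qquad p+s_1-1=\lceil e/2\rceil
\]
are all nondecreasing. Each varies by at most one and has a sum fixed by the
fiber, so each is determined by the fiber. Thus the paths of two such tables can
be paired with equal initial states and equal shapes. In particular their flat
paths agree, and the last paragraph of Section 4 connects them.

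\end{document}
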